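# Maximum likelihood is uniformly inefficient for signals with bounded derivative and of Sobolev type in white noise

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62C15, 49K15.

*Key words and phrases.* White noise model, maximum likelihood method, inadmissibility, maximum principle, local controllability, exact constant.

**Abstract.** The paper asks whether the maximum likelihood estimate of a signal in Gaussian white noise of known level $\varepsilon$ can be beaten by a fixed factor at all signals at once. The loss is the integrated squared error. For the class $|x^{(n)}|\le M$, with any integer $n\ge1$ and any $\varepsilon\le M$, we construct an estimate whose risk is at most $1-c_n$ times that of maximum likelihood at every signal of the class. The constant $c_n>0$ is very small but depends only on $n$. The proof uses the maximum principle and local controllability along the optimal trajectory. For Sobolev ellipsoids of smoothness greater than $1/2$, the limit of the best uniform factor as $\varepsilon\to0$ is found exactly, and it is less than one.

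## 1. Introduction

Suppose that a signal $x$ from a convex class $\mathbf K\subset\mathbf L_2[0,1]$ is observed through

$$da(t)=x(t)dt+\varepsilon\,dw(t),\quad 0\le t\le1,\quad a(0)=0,\tag{1.1}$$

with a standard Wiener process $w$ and a known $\varepsilon>0$. The maximum likelihood estimate $\hat x$ solves the problem

$$L(f)=\frac12\int_0^1f^2dt-\int_0^1f\,da\longrightarrow\min_{f\in\mathbf K}.\tag{1.2}$$

Let $R(x^*,x)=\mathbf E_x\|x^*-x\|^2$ be the risk of an estimate $x^*$ in the norm of $\mathbf L_2$. We measure the efficiency of maximum likelihood by

$$\mathcal E_\varepsilon(\mathbf K)=\inf_{x^*}\ \sup_{x\in\mathbf K}\ \frac{R(x^*,x)}{R(\hat x,x)}\le1.\tag{1.3}$$

This criterion favours $\hat x$, since a competitor has to win at every signal. For a finite-dimensional linear class it equals one, in spite of the Stein effect. It tends to one whenever $\hat x$ is asymptotically minimax on some subsets of $\mathbf K$, or asymptotically Bayes for some priors.

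Existence and consistency of $\hat x$ were studied in [19]. The estimate has the minimax order of risk on the usual smoothness classes of functions of one variable [12]; local rates for the Lipschitz class are given in [16]. For other classes even the order can be wrong [1], [2], [14]. In finite dimensions, estimates which take values on the boundary of the parameter set are typically inadmissible [3], [5], [15]. Dominating estimates are known for a half-line [17] and for balls [10], but these results give no factor that survives in the nonparametric limit. In the opposite direction, the finite-dimensional version of (1.3) is bounded below by a universal positive constant [6], see also [7], [9]. The cited works leave open whether (1.3) tends to one for the classical smoothness classes.

We answer this question for the two types of classes for which Milstein and Nussbaum [11] construct $\hat x$ by optimal control. The first is

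$$\mathbf K_n=\{x:\ x^{(n-1)}\text{ is absolutely continuous},\ |x^{(n)}|\le M\},\quad n=1,2,\dots\tag{1.4}$$

We prove that

$$\mathcal E_\varepsilon(\mathbf K_n)\le1-c_n\quad\text{for all }0<\varepsilon\le M,\tag{1.5}$$

where $c_n>0$ depends only on $n$ (Theorem 5.1). The bound is nonasymptotic, and the better estimate is given by a formula. All signals are covered, including those which saturate the constraint on an arbitrary set.

The argument has three parts. Local controllability along $\hat x$ defines a partition of $[0,1]$ into a random number $N$ of cells, and the risk of $\hat x$ is at most $C\varepsilon^2\mathbf EN$ (Sections 2 and 3). On a fixed proportion of the cells, the maximum principle produces a coordinate in which $\hat x$ has a corner as a function of the data (Section 4). Each corner permits a gain of order $\varepsilon^2$, and the gains add up (Section 5). Section 6 contains consequences.

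The second type consists of the ellipsoids

$$\mathbf S=\Big\{x:\ \sum_{i\ge1}\alpha_ix_i^2\le M\Big\},\quad 0\le\alpha_1\le\alpha_2\le\dots,\quad \alpha_i\sim\mathrm{const}\cdot i^{2r},\quad r>\tfrac12,\tag{1.6}$$

where $x_i$ are the coefficients of $x$ in an orthonormal basis. The first-order Sobolev class of [11] is the case $r=1$ with the cosine basis. In Section 7 we show that $\mathcal E_\varepsilon(\mathbf S)\to\kappa_r<1$ as $\varepsilon\to0$. We determine $\kappa_r$ and give an estimate which attains it.

## 2. Local controllability for signals with bounded derivative

In Sections 2–5 we divide the data by $\varepsilon$. Thus $\varepsilon=1$ and $M\ge1$. The letters $c,C$ denote positive constants depending only on $n$.

The class $\mathbf K_n$ is the sum of the space $\mathbf P$ of polynomials of degree less than $n$ and a compact subset of $\mathbf C[0,1]$ whose elements have uniformly bounded variation. Hence the strictly convex problem (1.2) has a unique solution for every continuous $a$, and this solution depends continuously on $a$. Introduce the residual

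$$\rho(t)=a(t)-\int_0^t\hat x(s)ds.$$

The solution is characterized by

$$\int_0^1(f-\hat x)\,d\rho\le0,\quad f\in\mathbf K_n.\tag{2.1}$$

Define the adjoint function $p$ by $p^{(n-1)}=(-1)^n\rho$ and $p^{(j)}(0)=0$ for $j<n$. By (2.1), $d\rho$ annihilates $\mathbf P$, so $p^{(j)}(1)=0$ for $j<n$. Integration by parts turns (2.1) into $\int p\,(f^{(n)}-\hat x^{(n)})dt\le0$. This gives the maximum condition (compare [11]):

$$\hat x^{(n)}=M\operatorname{sign}p\quad\text{almost everywhere on }\{p\ne0\}.\tag{2.2}$$

For an interval $U$ of length $|U|$, let $\|v\|_U$ be the norm in $\mathbf L_2(U)$, and put

$$[v]_U=|U|^{1/2}\Big(\max_U|v|+\int_U|v'|dt\Big).$$

Write $\operatorname{osc}_Ug=\max_Ug-\min_Ug$. For continuous $g$, integration by parts gives

$$\Big|\int_Uv\,dg\Big|\le[v]_U\,|U|^{-1/2}\operatorname{osc}_Ug.\tag{2.3}$$

By $mU$ we mean the closed concentric interval of length $m|U|$. Norms and oscillations over it are taken over its intersection with $[0,1]$.

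For $f\in\mathbf K_n$ and $U\subset[0,1]$ define

$$\Lambda_f(U)=\min\Big\{\int_U\big(M|q|-qf^{(n)}\big)dt:\ q\in\mathbf P,\ \max_U|q|=|U|^{n-1/2}\Big\}.\tag{2.4}$$

The integral in (2.4) is the support function of the convex compact set $\mathcal R$ of functionals on $\mathbf P$ of the form

$$q\mapsto\int_Uq\,(u-f^{(n)})dt,\quad |u|\le M.$$

Such a functional records the change of the state $(f,\dots,f^{(n-1)})$ at the right end of $U$ when the control $f^{(n)}$ is replaced by $u$. So $\Lambda_f(U)$ is a radius of local controllability along $f$.

We call a closed interval $U\subset[0,1]$ *free* for $f$ in either of two cases:

- $\Lambda_f(U)\ge1$;
- $U$ contains $0$ or $1$, and $M|U|^{n+1/2}\ge1$.

A constant $q$ of suitable sign in (2.4) shows that $M|U|^{n+1/2}\ge1$ in the first case as well.

The change of scale $v(t)\mapsto h^{1/2}v(t_0+ht)$, $M\mapsto Mh^{n+1/2}$ preserves $\|v\|_U$, $[v]_U$ and $\Lambda_f(U)$. We use it to normalize lengths in the following three lemmas.

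**Lemma 2.1.** *Let $1\le|U|\le2$, $q\in\mathbf P$ and $\max_U|q|\ge1$. For every smooth $\phi$ with $|\phi|\le1$ there is a function $\Phi$ on $U$ such that*

$$\Phi^{(n-1)}=\phi,\qquad|\Phi|\le C|q|,\qquad|\Phi^{(j)}|\le C,\quad j<n.$$

**Proof.** For $n=1$ take $\Phi=\phi$. Let $n\ge2$. For a complex root $\zeta$ of $q$, let $t_\zeta$ be the nearest point of $U$. For $t\in U$ we have $|t-t_\zeta|\le|t-\zeta|$, and so

$$\frac{|t-\zeta|}{\max_{s\in U}|s-\zeta|}\ge\frac{|t-\zeta|}{|t-\zeta|+2}\ge\frac{|t-t_\zeta|}4.$$

Complete the points $t_\zeta$ arbitrarily to a list $t_1,\dots,t_{n-1}\in U$. Then $|q(t)|\ge4^{1-n}\prod|t-t_i|$.

Let $\Phi$ be the primitive of $\phi$ of order $n-1$ which vanishes at the $t_i$, counted with multiplicity. The remainder formula of interpolation gives $|\Phi(t)|\le\prod|t-t_i|$. By Rolle's theorem each $\Phi^{(j)}$, $j\le n-2$, has a zero in $U$. These derivatives are therefore bounded. Lemma 2.1 is proved.

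The next lemma says that admissible perturbations cannot oscillate where controllability is absent.

**Lemma 2.2.** *Let $f,f+v\in\mathbf K_n$. Let $I\subset[0,1]$ be an interval such that $3I$ contains no interval free for $f$. Then*

$$[v]_I\le C(1+\|v\|_{2I}).\tag{2.5}$$

**Proof.** If $2I\not\subset[0,1]$, then $M|I|^{n+1/2}<1$. After scaling to $|I|=1$ we have $|v^{(n)}|\le2$. So $v$ differs from an element of $\mathbf P$ by a function with $[\,\cdot\,]_I\le C$, and (2.5) follows from the equivalence of norms on $\mathbf P$.

Otherwise $\Lambda_f(2I)<1$. Scale to $|I|=1$, let $q$ attain the minimum (2.4) on $2I$, and put $\omega=M|q|-qf^{(n)}\ge0$. Then $qv^{(n)}\le\omega$, whence $|qv^{(n)}|\le2\omega-qv^{(n)}$.

Fix a smooth $\chi$ with $0\le\chi\le1$ which equals one on $I$ and is supported inside $2I$. Integrating $n$ times by parts, we get

$$\int\chi|qv^{(n)}|dt\le2+\Big|\int(\chi q)^{(n)}v\,dt\Big|\le C(1+\|v\|_{2I}).\tag{2.6}$$

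Let $\phi$ be smooth and supported in $I$, with $|\phi|\le1$. Take $\Phi$ from Lemma 2.1 with $U=2I$. By Leibniz's formula $(\chi\Phi)^{(n-1)}=\phi+\phi_1$, where $\phi_1$ is supported inside $2I$ and $|\phi_1'|\le C$. Therefore

$$\int\phi v'dt=(-1)^{n-1}\int\chi\Phi v^{(n)}dt+\int\phi_1'v\,dt\le C(1+\|v\|_{2I})$$

by (2.6). The supremum over $\phi$ bounds $\int_I|v'|dt$. Finally, $\max_I|v|\le\|v\|_I+\int_I|v'|dt$. Lemma 2.2 is proved.

Where controllability is present, the constraint can be released by a bounded local perturbation.

**Lemma 2.3.** *Let an interval $U\subset[0,1]$ contain an interval free for $f$. Then there is a function $v$ vanishing outside $U$ such that $f+v\in\mathbf K_n$,*

$$[v]_U\le C,\qquad|f^{(n)}+v^{(n)}|\le M-c|U|^{-n-1/2}\ \text{ on }U.\tag{2.7}$$

**Proof.** Scale to $|U|=1$. Then $M\ge1$. Put $c_0=4^{1-n}$ and $\tau_0=c_0/(2M)\le1/2$.

If $U$ contains an end point of the observation interval, set $v^{(n)}=-\tau_0f^{(n)}$ on $U$, with zero initial data at the other end of $U$. This gives (2.7).

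Otherwise $U$ contains an interval $U_0$ with $\Lambda_f(U_0)\ge1$. The Remez inequality

$$\max_U|q|\le(4/|U_0|)^{n-1}\max_{U_0}|q|,\quad q\in\mathbf P,$$

implies $\Lambda_f(U)\ge c_0|U_0|^{-1/2}\ge c_0$. So $\mathcal R$ contains the ball of radius $c_0$ in the norm dual to $\max_U|q|$.

The functional $\ell(q)=\tau_0\int_Uqf^{(n)}dt$ has norm at most $c_0/2$. Hence $\ell=\tau\ell_1$ with $0\le\tau\le1/2$ and $\ell_1\in\partial\mathcal R$. Let $q_1$, with $\max_U|q_1|=1$, support $\mathcal R$ at $\ell_1$. Then $\ell_1$ is produced by the control $u=M\operatorname{sign}q_1$. Define $v$ on $U$ by

$$v^{(n)}=\tau(u-f^{(n)})-\tau_0f^{(n)},$$

with zero initial data at the left end. Since $v^{(n)}$ is orthogonal to $\mathbf P$, the data at the right end vanish too, and $v$ extends by zero. Further,

$$|f^{(n)}+v^{(n)}|=|(1-\tau-\tau_0)f^{(n)}+\tau u|\le M-c_0/2.$$

As $q_1(u-f^{(n)})\ge0$, we have

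$$\int_U|q_1v^{(n)}|dt\le\ell(q_1)+\tau_0M\le c_0.$$

By Lemma 2.1, $|\int\phi v'dt|=|\int\Phi v^{(n)}dt|\le C$ for all smooth $\phi$ with $|\phi|\le1$. Hence $[v]_U\le C$. Lemma 2.3 is proved.

## 3. An observable bound for the error

Starting from $[0,1]$, we bisect a dyadic interval $I$ whenever $3I$ contains an interval free for $\hat x$. The lengths of free intervals are bounded below, so the process stops. The resulting intervals are called *cells*, and $N$ is their number. The partition depends only on $\hat x$.

Since $M\ge1$, the interval $[0,1]$ is free, and $N\ge2$. For every cell $I$, the interval $3I$ contains no free interval. The interval $7I$ contains one, because the parent of $I$ was bisected.

**Lemma 3.1.** *Every cell which meets $7I$, where $I$ is a cell, lies in $15I$. Each point belongs to a bounded number of the intervals $2I$.*

**Proof.** Let $I,I'$ be cells. If $I'$ meets $2I$, then $|I'|\ge|I|/4$. Indeed, otherwise $|I'|\le|I|/8$ and $7I'\subset3I$, which is impossible.

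If $I'$ meets $7I$, then $|I'|\le4|I|$. Indeed, otherwise $|I|\le|I'|/8$ and $I$ meets $2I'$, contrary to the first statement. Both assertions follow from these two inequalities. Lemma 3.1 is proved.

The cells are random. We control the noise on them by counting dyadic partitions, as in [8].

**Lemma 3.2.** *For each dyadic interval $I$ let $X_I$ be a function of the increments of $w$ on $I$, with $\mathbf E\exp X_I\le2$. Then there is a random variable $Z\ge0$ such that $\Pr(Z>z)\le e^{-z}$ for $z\ge0$, and*

$$\sum_{I\in\mathcal P}X_I\le3\,\#\mathcal P+Z$$

*for all finite dyadic partitions $\mathcal P$ of $[0,1]$.*

**Proof.** There are at most $4^m$ partitions with $m$ elements, and within one partition the $X_I$ are independent. Hence

$$\mathbf E\sum_{\mathcal P}\exp\Big(\sum_{I\in\mathcal P}X_I-3\,\#\mathcal P\Big)\le\sum_{m\ge1}(8e^{-3})^m<1.$$

Markov's inequality completes the proof.

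Put $\Delta=\hat x-x$, so that $d\rho=dw-\Delta\,dt$.

**Theorem 3.1.** *There are a constant $C_1$, depending only on $n$, and a random variable $Z\ge0$ with $\Pr(Z>z)\le e^{-z}$ such that for every $x\in\mathbf K_n$*

$$\|\Delta\|^2+\sum_I|I|^{-1}(\operatorname{osc}_{7I}\rho)^2\le C_1(N+Z),\tag{3.1}$$

*where the sum is over the cells. In particular,*

$$R(\hat x,x)\le2C_1\mathbf E_xN.\tag{3.2}$$

**Proof.** Let $\zeta_I=|I|^{-1/2}\operatorname{osc}_Iw$. Lemma 3.2 with $X_I=c\zeta_I^2$ and a small $c$ gives $\sum\zeta_I^2\le C(N+Z)$. Apply (2.1) with $f=x$, then (2.3), and then Lemma 2.2 with $f=\hat x$, $v=-\Delta$. In view of Lemma 3.1,

$$\|\Delta\|^2\le\int_0^1\Delta\,dw\le C\sum_I\zeta_I(1+\|\Delta\|_{2I})\le C(N+Z)^{1/2}(N+\|\Delta\|^2)^{1/2}.$$

Hence $\|\Delta\|^2\le C(N+Z)$.

Let $F$ equal $|I|^{-1}\operatorname{osc}_I\rho$ on each cell $I$, and zero outside $[0,1]$. Since $\operatorname{osc}_I\rho\le|I|^{1/2}(\zeta_I+\|\Delta\|_I)$, we have $\|F\|^2\le C(N+Z)$. Let $F^*$ be the uncentered Hardy–Littlewood maximal function of $F$. By Lemma 3.1,

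$$\operatorname{osc}_{7I}\rho\le\int_{15I}F\,dt\le15|I|\inf_IF^*.$$

So the sum in (3.1) is at most $225\|F^*\|^2\le C\|F\|^2$. Theorem 3.1 is proved.

## 4. Reduction to the problem of a nonnegative mean

Fix a smooth $\psi\ge0$, supported inside $(0,1)$, with $\|\psi^{(n)}\|=1$. For a dyadic interval $J$ with left end $t_J$ and for a sign $\sigma=\pm1$ put

$$\psi_J(t)=|J|^{n-1/2}\psi\Big(\frac{t-t_J}{|J|}\Big),\qquad e_\nu=(-1)^{n+1}\sigma\psi_J^{(n)},\qquad\nu=(J,\sigma).$$

Then $\|e_\nu\|=1$. The affine functional

$$\theta_\nu(f)=M\int\psi_Jdt+\int e_\nu f\,dt=\int\psi_J(M-\sigma f^{(n)})dt$$

is nonnegative on $\mathbf K_n$. It vanishes if $f^{(n)}=\sigma M$ on $J$. Its empirical version

$$s_\nu=M\int\psi_Jdt+\int e_\nu\,da$$

is normal with mean $\theta_\nu(x)$ and variance one.

Let us vary this one coordinate of the data. Denote by $\hat x^s$ the solution of (1.2) for the observation

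$$a^s(t)=a(t)+(s-s_\nu)\int_0^te_\nu\,dt',$$

and put $T_\nu(s)=\theta_\nu(\hat x^s)$. Thus $T_\nu(s_\nu)=\theta_\nu(\hat x)$. The Gaussian process $a^0$ is uncorrelated with $s_\nu$. Therefore *the random function $T_\nu$ is independent of $s_\nu$*. Adding the inequalities (2.1) for two observations, we find

$$\|\hat x^s-\hat x^{s'}\|^2\le(s-s')(T_\nu(s)-T_\nu(s')).$$

So $T_\nu$ is nonnegative, nondecreasing and Lipschitz with constant one.

Given $D\ge1$ and $\beta>0$, we say that such a function $T$ has a *corner* if

$$T(-D)=0,\qquad T(D)\ge\beta.\tag{4.1}$$

**Theorem 4.1.** *There are $D$ and $\beta$, depending only on $n$, such that for every $x\in\mathbf K_n$*

$$\sum_\nu\Pr\big(T_\nu\text{ has a corner},\ |s_\nu|\le D\big)\ge\frac13\mathbf E_xN.\tag{4.2}$$

**Proof.** Put $A=4C_1$. Divide a dyadic interval $I$ into $2^m$ equal intervals $J$, with $m$ to be chosen. Group them into blocks of $n$ consecutive intervals, and group the blocks into disjoint triples $(B_1,B_2,B_3)$ of consecutive blocks. Any remainder is ignored. Call a triple *steep* if

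$$\min_{B_3}w-\max_{B_1}w\ge(3|B_1|)^{1/2}.$$

These events are independent and have the same positive probability, which does not depend on the scale. Call $I$ *flat* if it has fewer than $A$ steep triples. We fix $m=m(n)$ so that $I$ is flat with probability at most $e^{-12}$. By Lemma 3.2 with $X_I=12\cdot\mathbf 1\{I\text{ is flat}\}$, at most $N/4+Z'/12$ cells are flat, where $\mathbf EZ'\le1$.

Call a cell *good* if it is not flat and

$$\|\Delta\|_I^2+|I|^{-1}(\operatorname{osc}_{7I}\rho)^2<A.\tag{4.3}$$

By (3.1), at most $(N+Z)/4$ cells violate (4.3). Since $N\ge2$, the expected number of good cells is at least

$$\tfrac12\mathbf E_xN-\tfrac14-\tfrac1{12}\ge\tfrac13\mathbf E_xN.$$

It remains to find, in each good cell $I$, an index $\nu$ for which the event in (4.2) occurs.

Suppose that $p$ has a zero inside each of the $2^m$ intervals $J$. By Rolle's theorem $\rho$ has a zero in each block. In a steep triple take zeros $t_1\in B_1$ and $t_3\in B_3$. Then

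$$(3|B_1|)^{1/2}\le w(t_3)-w(t_1)=\int_{t_1}^{t_3}\Delta\,dt\le(3|B_1|)^{1/2}\|\Delta\|_{B_1\cup B_2\cup B_3}.$$

Summing the squares over the steep triples gives $\|\Delta\|_I^2\ge A$, contrary to (4.3).

So $p$ has a constant sign $\sigma$ inside some $J$. Put $\nu=(J,\sigma)$. By (2.2), $T_\nu(s_\nu)=0$. By (2.3) and (4.3),

$$|s_\nu|=|s_\nu-T_\nu(s_\nu)|=\Big|\int e_\nu\,d\rho\Big|\le C2^{m/2}A^{1/2}=:D_0.$$

Now apply Lemma 2.3 to $f=\hat x$ and $U=7I\cap[0,1]$. The resulting $v$ satisfies

$$\theta_\nu(\hat x+v)\ge c\,(2^{-m}/7)^{n+1/2}\int\psi\,dt=:2\beta.$$

By (2.3) and (4.3), it also satisfies

$$L(\hat x+v)-L(\hat x)=\frac12\|v\|^2-\int v\,d\rho\le C_2,$$

where $C_2$ depends only on $n$. Let $S=C_2/\beta$. The function $f_S=\hat x^{s_\nu+S}$ minimizes $L-S\theta_\nu$ on $\mathbf K_n$, while $L(f_S)\ge L(\hat x)$. Hence

$$L(\hat x)-S\theta_\nu(f_S)\le L(f_S)-S\theta_\nu(f_S)\le L(\hat x+v)-S\theta_\nu(\hat x+v).$$

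This gives $T_\nu(s_\nu+S)\ge2\beta-C_2/S=\beta$. By monotonicity, (4.1) holds with $D=1+D_0+S$. Distinct cells give distinct indices. Theorem 4.1 is proved.

Consider now one observation $s\sim\mathcal N(\theta,1)$ with $\theta\ge0$. An estimate with a corner is not analytic. It is therefore not generalized Bayes and not admissible [3], [15]. For $T(s)=\max(s,0)$, explicit improvements were found in [17].

We need an improvement which is uniform over all $T$ with a corner. We obtain it from Stein's identity [18] and from the fact that $\exp\int T$ violates a positivity condition satisfied by Laplace transforms (compare [20]).

**Lemma 4.1.** *There are positive constants $\gamma_0,G$ and a bounded interval $\Omega\supset[-D,D]$, depending only on $D$ and $\beta$, with the following property. For every $T$ with a corner, the function $g_T$ defined by (4.6) below satisfies $|g_T|\le G\mathbf 1_\Omega$ and*

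$$\mathbf E_\theta\,g_T(s)(T(s)-\theta)\le-\gamma_0\Pr\nolimits_\theta(s\in\Omega),\quad\theta\ge0.\tag{4.4}$$

**Proof.** Put

$$H=2D+2,\quad\Omega=[-2H,2H],\quad B=[-D-1-H,\,-D-H],\quad\tau=\beta e^{-2H^2}.$$

Define $P_0,\dots,P_3$ and $h$ by

$$P(z)=(z-1)(1-\tau z)^2=\sum_{j=0}^3P_jz^j,\qquad h(s)=e^{s^2/2}\sum_{j=0}^3P_j\mathbf 1_{B+jH}(s).$$

The function $h$ is supported in $\Omega$, and for $\theta\ge0$

$$\mathbf E_\theta h(s)=(2\pi)^{-1/2}e^{-\theta^2/2}P(e^{\theta H})\int_Be^{\theta s}ds\ge0.\tag{4.5}$$

Let $Q(s)=\exp\int_{-D}^sT\,dt$ and $\varphi(s)=e^{-s^2/2}Q(s)$. By (4.1) and the Lipschitz condition, for $s\in B$

$$Q(s)=Q(s+H)=1,\qquad Q(s+2H)\ge1+\beta,\qquad Q(s+3H)\le e^{2H^2}.$$

Therefore

$$\sum_jP_jQ(s+jH)=2\tau-(2\tau+\tau^2)Q(s+2H)+\tau^2Q(s+3H)\le-\tau\beta,$$

and so $\int h\varphi\,ds\le-\tau\beta$. Set

$$\gamma=-\frac{\int h\varphi\,ds}{\int_\Omega\varphi\,ds},\qquad g_T(s)=-\frac1{\varphi(s)}\int_{-\infty}^s(h+\gamma\mathbf 1_\Omega)\varphi\,dt.\tag{4.6}$$

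On $\Omega$ the function $\varphi$ lies between two positive constants depending only on $D$. Hence $\gamma$ is bounded, $\gamma\ge\gamma_0>0$, and $g_T$ is a Lipschitz function with $|g_T|\le G\mathbf 1_\Omega$.

Since $\varphi'=(T-s)\varphi$, we have $g_T'+(T-s)g_T=-h-\gamma\mathbf 1_\Omega$. Stein's identity $\mathbf E_\theta(s-\theta)g_T=\mathbf E_\theta g_T'$ now gives

$$\mathbf E_\theta\,g_T(s)(T(s)-\theta)=-\mathbf E_\theta h(s)-\gamma\Pr\nolimits_\theta(s\in\Omega).$$

Together with (4.5) this implies (4.4). Lemma 4.1 is proved.

## 5. Improving the maximum likelihood estimate

The functions $e_\nu$ satisfy the Bessel-type inequality

$$\Big\|\sum b_\nu e_\nu\Big\|^2\le C_3\sum b_\nu^2.\tag{5.1}$$

Indeed, they are orthogonal unless their intervals are nested. If $J'\subset J$, then smoothness and $\int e_{\nu'}dt=0$ give $|\int e_\nu e_{\nu'}dt|\le C(|J'|/|J|)^{3/2}$. Schur's test with the weights $|J|^{1/2}$ yields (5.1).

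Take $D,\beta$ from Theorem 4.1. Put $b_\nu=g_{T_\nu}(s_\nu)$ if $T_\nu$ has a corner, and $b_\nu=0$ otherwise. The new estimate is

$$\tilde x=\hat x+\eta\sum_\nu b_\nu e_\nu,\qquad\eta=\frac{\gamma_0}{C_3G^2}.\tag{5.2}$$

Since $T_\nu\le2M|J|^{n+1/2}\int\psi\,dt$, corners occur only for a finite nonrandom set of indices.

**Theorem 5.1.** *For each integer $n\ge1$ there is $c_n>0$ with the following property. Let $0<\varepsilon\le M$ in the model (1.1), (1.4). Let $\tilde x$ be the estimate (5.2), computed from $a/\varepsilon$ and $M/\varepsilon$ and then multiplied by $\varepsilon$. Then*

$$R(\tilde x,x)\le(1-c_n)R(\hat x,x)\quad\text{for every }x\in\mathbf K_n.\tag{5.3}$$

**Proof.** We may take $\varepsilon=1$. Let $\pi_\nu$ be the probability that $T_\nu$ has a corner and $s_\nu\in\Omega$. We have

$$\int e_\nu\Delta\,dt=T_\nu(s_\nu)-\theta_\nu(x).$$

Conditionally on $T_\nu$, the variable $s_\nu$ is normal with mean $\theta_\nu(x)\ge0$ and variance one. By Lemma 4.1,

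$$\mathbf E_x\Big(b_\nu\int e_\nu\Delta\,dt\Big)\le-\gamma_0\pi_\nu,\qquad\mathbf E_xb_\nu^2\le G^2\pi_\nu.$$

Expanding the square and using (5.1) and (4.2), we obtain

$$R(\hat x,x)-R(\tilde x,x)\ge(2\eta\gamma_0-\eta^2C_3G^2)\sum_\nu\pi_\nu\ge\frac{\eta\gamma_0}3\mathbf E_xN.\tag{5.4}$$

By (3.2), inequality (5.3) holds with $c_n=\eta\gamma_0/(6C_1)$. Theorem 5.1 is proved.

**Remark 5.1.** Projection onto $\mathbf K_n$ does not increase the loss. So the better estimate can be chosen with values in the class.

**Remark 5.2.** The left side of (5.4) is at most $R(\hat x,x)$. Together with (3.2) this gives, for $\varepsilon\le M$,

$$c\,\varepsilon^2\mathbf E_xN\le R(\hat x,x)\le C\varepsilon^2\mathbf E_xN,\quad x\in\mathbf K_n.$$

By (3.1), the ball about $\hat x$ with squared radius $C_1\varepsilon^2(N+z)$ covers $x$ with probability at least $1-e^{-z}$. For fixed $z$, its expected squared radius has the order of the true risk at every signal.

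## 6. Some consequences and generalizations

Inequality (5.3) holds signal by signal. Hence for $\varepsilon\le M$, for every nonempty $\Theta\subset\mathbf K_n$ and for every prior $\Pi$ on $\mathbf K_n$,

$$\inf_{x^*}\sup_\Theta R(x^*,x)\le(1-c_n)\sup_\Theta R(\hat x,x),\qquad\inf_{x^*}\int R(x^*,x)\,d\Pi\le(1-c_n)\int R(\hat x,x)\,d\Pi.$$

Both $\Theta$ and $\Pi$ may depend on $\varepsilon$. Thus $\hat x$ misses the asymptotic minimax constant on $\mathbf K_n$ and on every family of shrinking neighbourhoods. It is not asymptotically Bayes for any family of priors.

Consider next the class given by $M_1\le x^{(n)}\le M_2$. Subtracting $(M_1+M_2)t^n/(2\,n!)$ from the signal turns it into $\mathbf K_n$ with $M=(M_2-M_1)/2$. So Theorem 5.1 holds with the same $c_n$ whenever $2\varepsilon\le M_2-M_1$. This includes the monotone and the convex signals with a bounded derivative which are considered in [11].

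Some restriction on $\varepsilon/M$ is natural. For $M=0$ the class is linear and $\mathcal E_\varepsilon=1$.

The value of $c_n$ supplied by the proof is extremely small, and we do not determine the best one. We also do not treat noninteger smoothness or additional bounds on $x$ itself. For ellipsoids the best factor can be found asymptotically, as the next section shows.

## 7. Exact efficiency for signals of Sobolev type

Let the class be (1.6). After a change of scale we may assume that

$$y_i=x_i+\xi_i,\qquad\alpha_i\sim i^{2r},\qquad M\to\infty,$$

where $y_i$ are the observed coefficients and $\xi_i$ are independent standard normal variables. Constants may now depend on the sequence $(\alpha_i)$, but not on $M$ or $x$.

Almost surely $\sum\alpha_iy_i^2=\infty$ and $\sum y_i^2/(1+\alpha_i)<\infty$. By the Lagrange rule,

$$\hat x_i=\frac{y_i}{1+\hat\lambda\alpha_i},\qquad\sum\frac{\alpha_iy_i^2}{(1+\hat\lambda\alpha_i)^2}=M,\tag{7.1}$$

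and the second equation has a unique root $\hat\lambda>0$. For $r=1$ and the class of [11], this is the spectral form of Theorem 7.1 there. Filters of this form with a nonrandom parameter were compared with the minimax linear filter in [4]. Here the parameter is random, and the comparison is made at each signal.

For a function $g(z)$ write $\langle g\rangle=\int_0^\infty g(\omega^{2r})d\omega$. For $0\le\kappa\le1$ and $\mu>0$ put

$$b(z)=\frac z{1+z}\sqrt{\kappa+\mu(2+z)},\qquad k(z)=\max(1-b(z),0),\tag{7.2}$$

$$F(\kappa,\mu)=\Big\langle k^2+\frac{\mu z-\kappa}{(1+z)^2}\Big\rangle.\tag{7.3}$$

Let $V=k/b$ for $z>0$, and $V(0)=0$. Differentiation gives

$$\frac{\partial F}{\partial\mu}=\Big\langle\frac{z-z^2(2+z)V}{(1+z)^2}\Big\rangle.\tag{7.4}$$

For $\kappa<1$ the function $F$ tends to $+\infty$ as $\mu\to0$ or $\mu\to\infty$, locally uniformly in $\kappa$. So $\min_\mu F$ is attained and is continuous and strictly decreasing on $0\le\kappa<1$. It is positive at $\kappa=0$.

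For $\kappa=1$ and $\mu\to0$ we have $F\to0$ and $V\uparrow1/z$, so (7.4) tends to $-\infty$. Hence $F(1,\mu)<0$ for small $\mu$. Consequently the equation

$$\min_{\mu>0}F(\kappa,\mu)=0\tag{7.5}$$

has a unique root $\kappa=\kappa_r\in(0,1)$. From now on $\kappa=\kappa_r$, and $\mu$ attains the minimum in (7.5).

For $\lambda>0$ we use the notation

$$z_i=\lambda\alpha_i,\qquad N_\lambda=\lambda^{-1/(2r)},\qquad B_\lambda=\sum\frac{z_i^2(2+z_i)}{(1+z_i)^2}x_i^2.$$

**Lemma 7.1.** *Let $g$ be Lipschitz with $|g(z)|+(1+z)|g'(z)|\le C/(1+z)$, and let $\delta>0$. For each $x\in\mathbf S$ there is a random variable $Z\ge0$ such that for all $0<\lambda\le1$*

$$\Big|\sum g(z_i)\xi_i^2-N_\lambda\langle g\rangle\Big|\le\delta(N_\lambda+B_\lambda)+Z.$$

*If $g(0)=0$, the same bound holds for $|\sum g(z_i)x_i\xi_i|$. Moreover, $\mathbf EZ\le C_\delta$ with $C_\delta$ independent of $x$ and $M$.*

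**Proof.** By dominated convergence $N_\lambda^{-1}\sum g(z_i)\to\langle g\rangle$ as $\lambda\to0$. So it suffices to treat

$$X(\lambda)=\sum g(z_i)(\xi_i^2-1)\quad\text{and}\quad X(\lambda)=\sum g(z_i)x_i\xi_i.$$

In the second case $|g|+|zg'|\le Cz/(1+z)$.

Let $W_j$ be the minimum of $N_\lambda+B_\lambda$ over $2^{-j-1}\le\lambda\le2^{-j}$. The maximum over this interval is at most $CW_j$. On it, $X(\lambda)$ and $\lambda X'(\lambda)$ are sums of independent centered variables and have fourth moments at most $CW_j^2$. The supremum $Y_j$ of $|X|$ over the interval is at most $|X(2^{-j})|+\int|X'|d\lambda$. Hence $\mathbf EY_j^4\le CW_j^2$, and

$$\mathbf E\max(Y_j-\delta W_j,0)\le\frac{\mathbf EY_j^4}{(\delta W_j)^3}\le C\delta^{-3}2^{-j/(2r)}.$$

Summation over $j\ge0$ completes the proof.

**Theorem 7.1.** *For a fixed ellipsoid (1.6) with $r>1/2$,*

$$\lim_{\varepsilon\to0}\mathcal E_\varepsilon(\mathbf S)=\kappa_r<1,$$

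*where $\kappa_r$ is the root of (7.5). The limit is attained by the estimate*

$$\tilde x_i=k(\hat\lambda\alpha_i)\,y_i.\tag{7.6}$$

**Proof.** We begin with the upper bound. Let $\alpha_*$ be the smallest positive $\alpha_i$, and let $\Xi=\sum\xi_i^2/(1+\alpha_i)$. If $\hat\lambda>\lambda_0$, then (7.1) and the triangle inequality give

$$\sqrt M\le\frac{\sqrt M}{1+\lambda_0\alpha_*}+C(\lambda_0)\sqrt\Xi.$$

So $M\le C(\lambda_0)\Xi$ on this event. It follows that $\hat\lambda\to0$ in probability, uniformly in $x\in\mathbf S$. Moreover, on the event $\hat\lambda>1$,

$$\|\tilde x-x\|^2\le2\sum_{\alpha_i>0}x_i^2+2\sum k^2(\hat\lambda\alpha_i)\xi_i^2\le C\,\Xi.\tag{7.7}$$

On the event $\hat\lambda\le1$ put $\lambda=\hat\lambda$. We apply Lemma 7.1 with a small $\delta$ to the functions $k^2$, $k(1-k)$, $(1+z)^{-2}$ and $z(1+z)^{-2}$. Since $\hat x$ lies on the boundary of the ellipsoid,

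$$0\le\Gamma:=\sum z_i(\hat x_i^2-x_i^2)=-B_\lambda+\sum\frac{z_i(\xi_i^2+2x_i\xi_i)}{(1+z_i)^2}.$$

Hence $B_\lambda\le C(N_\lambda+Z)$. Consequently

$$\|\hat x-x\|^2=\sum\frac{(\xi_i-z_ix_i)^2}{(1+z_i)^2}\ge cN_\lambda-CZ.\tag{7.8}$$

In particular, $R(\hat x,x)\to\infty$ uniformly on $\mathbf S$.

Now expand the expression

$$\|\tilde x-x\|^2-\kappa\|\hat x-x\|^2+\mu\Gamma$$

in terms of $x_i^2$, $\xi_i^2$ and $x_i\xi_i$. The coefficients are functions of $z_i$:

- at $x_i^2$ we get $(1-k)^2-b^2\le0$;
- at $\xi_i^2$ we get the integrand of (7.3), whose integral is zero by (7.5);
- at $x_i\xi_i$ we get $-2k(1-k)+2(\kappa+\mu)z/(1+z)^2$, which vanishes at $z=0$.

By Lemma 7.1 the expression is at most $C\delta N_\lambda+CZ$. Using $\Gamma\ge0$, (7.7) and (7.8), we obtain

$$R(\tilde x,x)\le(\kappa+C\delta)R(\hat x,x)+C_\delta.$$

As $\delta$ is arbitrary, the upper limit of $\sup_{\mathbf S}R(\tilde x,x)/R(\hat x,x)$ is at most $\kappa$.

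For the lower bound we use a Gaussian prior, following the method of [13]. The derivative (7.4) vanishes at the chosen $\mu$. Also $k=k^2+b^2V$. Together with $F=0$ these facts give

$$\langle zV\rangle=\Big\langle\frac{z(1+V)}{(1+z)^2}\Big\rangle,\qquad\langle k\rangle=\kappa\Big\langle\frac{1+z^2V}{(1+z)^2}\Big\rangle.\tag{7.9}$$

The function $zV$ is bounded and has compact support. Define a nonrandom $\lambda$ by $\lambda M=(1+\delta)N_\lambda\langle zV\rangle$. Let the $x_i$ be independent normal variables with mean zero and variance $V(z_i)$. By the law of large numbers, $N_\lambda^{-1}\sum z_ix_i^2\to\langle zV\rangle$. We let $\delta=\delta(M)$ tend to zero so slowly that $\Pr(x\in\mathbf S)\to1$.

For each $t>0$, in probability,

$$N_\lambda^{-1}\sum\frac{z_iy_i^2}{(1+tz_i)^2}\to\Big\langle\frac{z(1+V)}{(1+tz)^2}\Big\rangle.$$

The limit is strictly decreasing in $t$. By (7.1) and the first identity in (7.9), $\hat\lambda/\lambda\to1$ in probability. With probability tending to one, the squared distance from $\hat x$ to the sequence $y_i/(1+z_i)$ is at most

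$$C(\hat\lambda/\lambda-1)^2\sum\frac{z_i^2y_i^2}{(1+z_i)^4},$$

which is $o(N_\lambda)$ in probability. The second identity in (7.9) therefore yields

$$N_\lambda^{-1}\|\hat x-x\|^2\to\langle k\rangle/\kappa\quad\text{in probability.}$$

For $x\in\mathbf S$ and $\Delta=\hat x-x$ we have $\|\Delta\|^2\le\sum\xi_i\Delta_i$ and $\sum z_i\Delta_i^2\le4\lambda M$. Hence

$$\|\Delta\|^2\le\sum\frac{\xi_i^2}{1+z_i}+4\lambda M.$$

After division by $N_\lambda$ the right side has a bounded second moment. Thus

$$\mathbf E\,\mathbf 1_{\{x\in\mathbf S\}}R(\hat x,x)=(1+o(1))N_\lambda\langle k\rangle/\kappa.\tag{7.10}$$

Given the data, the $x_i$ are independent and normal. For $\alpha_i>0$ their variances are $V(z_i)/(1+V(z_i))=k(z_i)$. By Anderson's inequality, the loss of any estimate $x^*$ is stochastically at least $\sum_{\alpha_i>0}k(z_i)\xi_i^2$. This sum, divided by $N_\lambda$, tends to $\langle k\rangle$ in probability. So, uniformly in $x^*$,

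$$\mathbf E\,\mathbf 1_{\{x\in\mathbf S\}}R(x^*,x)\ge(1-o(1))N_\lambda\langle k\rangle.\tag{7.11}$$

From (7.10) and (7.11) we get $\liminf\mathcal E_\varepsilon(\mathbf S)\ge\kappa$. Theorem 7.1 is proved.

**Remark 7.1.** The estimate (7.6) uses the multiplier $\hat\lambda$ which is computed for $\hat x$ in any case, and only the filter is changed. It does not require the noise level. Numerical quadrature in (7.5) gives $\kappa_1\approx0.95$; this value is not used in the proofs.

**Remark 7.2.** Only the asymptotics of the $\alpha_i$ enter the proof. The theorem therefore applies to $\mathbf L_2$-Sobolev balls of order $m>d/2$ on the $d$-dimensional torus, with $r=m/d$.

## References

[1] Aolaritei L., Jordan M.I., Pathak R., Ulichney A. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354.

[2] Birgé L., Massart P. Rates of convergence for minimum contrast estimators. Probab. Theory Related Fields, 97(1993), pp. 113-150.

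[3] Brown L.D. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Statist., 42(1971), pp. 855-903.

[4] Carter C.K., Eagleson G.K., Silverman B.W. A comparison of the Reinsch and Speckman splines. Biometrika, 79(1992), pp. 81-91.

[5] Charras A., van Eeden C. Bayes and admissibility properties of estimators in truncated parameter spaces. Canad. J. Statist., 19(1991), pp. 121-134.

[6] Chatterjee S. A new perspective on least squares under convex constraint. Ann. Statist., 42(2014), pp. 2340-2381.

[7] Chen X., Guntuboyina A., Zhang Y. A note on the approximate admissibility of regularized estimators in the Gaussian sequence model. arXiv:1703.00542.

[8] Donoho D.L. CART and best-ortho-basis: a connection. Ann. Statist., 25(1997), pp. 1870-1911.

[9] Kur G., Putterman E., Rakhlin A. On the variance, admissibility, and stability of empirical risk minimization. Advances in Neural Information Processing Systems, 36(2023).

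[10] Marchand É., Perron F. Improving on the MLE of a bounded normal mean. Ann. Statist., 29(2001), pp. 1078-1093.

[11] Milstein G.N., Nussbaum M. Maximum likelihood estimate for nonparametric signal in white noise by optimal control. WIAS Preprint No. 596, Berlin, 2000.

[12] Nemirovski A.S., Polyak B.T., Tsybakov A.B. Rate of convergence of nonparametric estimates of maximum likelihood type. Problems Inform. Transmission, 21(1985), pp. 258-272.

[13] Pinsker M.S. Optimal filtration of square-integrable signals in Gaussian noise. Problems Inform. Transmission, 16(1980), pp. 120-133.

[14] Prasadan A., Neykov M. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

[15] Sacks J. Generalized Bayes solutions in estimation problems. Ann. Math. Statist., 34(1963), pp. 751-768.

[16] Schmidt-Hieber J., Zamolodtchikov P. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.

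[17] Shao P.Y.-S., Strawderman W.E. Improving on the MLE of a positive normal mean. Statistica Sinica, 6(1996), pp. 259-274.

[18] Stein C.M. Estimation of the mean of a multivariate normal distribution. Ann. Statist., 9(1981), pp. 1135-1151.

[19] Tsirel'son B.S. A geometrical approach to maximum likelihood estimation for infinite-dimensional Gaussian location. I. Theory Probab. Appl., 27(1982), pp. 411-418.

[20] Widder D.V. The Laplace Transform. Princeton University Press, 1941.
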